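# Pseudometric Transmetrics and Their Least Order

Claude

*Autonomous unpublished manuscript*

# Abstract

Hovda (2016) bases density estimation on transmetrics, which are distance functions whose ball volumes do not depend on the center. His construction gives up symmetry and the triangle inequality, and the estimates need not integrate to one. We ask whether a continuous distance can keep both properties, have the same level sets as his tuple of $q$ transmetrics, and have balls of volume exactly proportional to $\epsilon^u$.

For $q\ge2$ this is possible if and only if $u\ge q$. For $q=1$ it is possible for $u\ge3$ and impossible for $u\le1$. Among integer orders, only $(q,u)=(1,2)$ is left open. The resulting estimates are probability densities. For densities with these level sets and a twice continuously differentiable profile, they have convergence order $4/(4+q)$ on compact sets away from the centers. The constructions give a metric on the closed half-plane in which every ball has area $4\epsilon^2$, and a metric on the closed half-line in which every ball has length $\epsilon^3$.

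Keywords: kernel density estimation, transmetrics, pseudometrics, uniformly distributed measures, convergence order

# 1. Introduction

Given a sample $X_1,\dots,X_n$ in $\mathbb R^m$ and a distance function $d$, consider the estimator

$$\hat f_h(\mathbf x)=\frac1{nh^u}\sum_{i=1}^nK\big(d(\mathbf x,X_i)/h\big).\tag{1}$$

Hovda (2014, 2016) chooses $d$ to vanish along the level sets of the density, so that observations on the same level set are pooled. He also requires the following property, which fixes the normalization in (1).

**Definition 1.1.** A distance function $d$ on a subset of a Euclidean space has order $u>0$ if, for some $0<V_t<\infty$, every ball $\mathbb B_d(\mathbf x,\epsilon)=\{\mathbf y:d(\mathbf x,\mathbf y)<\epsilon\}$ has Lebesgue measure $V_t\epsilon^u$.

Hovda takes $u$ to be an integer, while we allow real values. His Theorem 2.2 (Hovda, 2016) obtains a transmetric of order $u$ from a pseudometric $d_p$ by setting

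$$d_t(\mathbf x,\mathbf y)=\Big(V_{\mathbb B_{d_p}(\mathbf x,d_p(\mathbf x,\mathbf y))}/V_t\Big)^{1/u}.$$

This is in general not a pseudometric. In his main example, which has center $\mathbf c$ and order $m$, one finds $d_t(\mathbf x,\mathbf c)=2d_t(\mathbf c,\mathbf x)$. An observation at the center then contributes mass $2^{-m}/n$ to (1) instead of $1/n$. This paper studies for which orders symmetry and the triangle inequality can be kept.

The closest earlier work is in metric geometry. Macías and Segovia (1979) normalize a doubling space by the volumes of its balls. They obtain a metric, but the ball volumes are powers of the radius only up to constant factors. Measures that give equal mass to balls of equal radius are called uniformly distributed (Christensen, 1970). For the Euclidean distance they are rigid: their supports are analytic varieties (Kirchheim and Preiss, 2002), and those of order one or two are flat (Preiss, 1987). Bate (2025) proved that there are exactly three metric measure spaces of order one. The half-line is not among them, so our obstruction at $u=1$ is essentially contained in his classification, although we give a direct proof.

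Our main contribution is the two constructions in section 2. They show that a space with boundary can have an exact order, and that from dimension two onwards this order can equal the dimension. We know of no earlier example of the latter. Section 3 applies the constructions to Hovda's level sets, and section 4 treats the estimators. The proofs are in section 5, and section 6 concludes.

Table 1. List of important symbols

| Symbol | Explanation |
|---|---|
| $m$, $q$ | Number of dimensions and number of blocks of coordinates |
| $u$, $V_t$ | Order and volume of the unit ball |
| $\boldsymbol\tau(\mathbf x)$ | Volume coordinates, which label the level sets |
| $\rho$ | The metric on the half-space |
| $D$ | The cube of the metric on the half-line |

# 2. Metrics with an Order on Spaces with Boundary

Let $q\ge2$ and $\mathbb H^q=[0,\infty)\times\mathbb R^{q-1}$. A cube centered near the boundary loses part of its volume. We return this volume by widening the cube in one direction along the boundary. Put

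$$w(r,s,t)=r+\frac{2(r-s)_+(r-t)_+}{r},$$

and define $\rho$ by declaring that $\rho(\mathbf a,\mathbf b)<r$ if and only if

$$|a_2-b_2|<w(r,a_1,b_1)\quad\text{and}\quad|a_i-b_i|<r\ \text{ for all }i\ne2.\tag{2}$$

**Theorem 2.1.** *For $q\ge2$, $\rho$ is a metric on $\mathbb H^q$ with $\frac13\|\mathbf a-\mathbf b\|_\infty\le\rho(\mathbf a,\mathbf b)\le\|\mathbf a-\mathbf b\|_\infty$. Every ball $\mathbb B_\rho(\mathbf a,r)$ has volume $(2r)^q$, and it is the ordinary cube when $r\le a_1$.*

The half-line has no direction along the boundary, and it needs a different construction.

**Theorem 2.2.** *There is a continuous function $D$ on $[0,\infty)^2$ such that $D^{1/3}$ is a metric inducing the usual topology and*

$$\big|\{t\ge0:D(s,t)<v\}\big|=v\qquad\text{for all }s\ge0,\ v>0.\tag{3}$$

*There is also a constant $\eta_0>0$ such that the set in (3) is the interval $(s-v/2,s+v/2)$ whenever $v\le\eta_0s$.*

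The next theorem limits what any construction can achieve.

**Theorem 2.3.** *Suppose that a continuous metric on $[0,\infty)^q$ has order $u$. Then $u\ge q$. If $q=1$, then $u>1$ and some ball is not an interval.*

# 3. Orders for the Level Sets of Hovda (2014, 2016)

Split the coordinates of $\mathbf x\in\mathbb R^m$ into blocks $\mathbf x_1,\dots,\mathbf x_q$ of sizes $m_j$. Each block has a center $\mathbf c_j\in\mathbb R^{m_j}$ and positive exponents $p_{j,i}$ with harmonic mean $\tilde p_j$. Define

$$\tau_j(\mathbf x)=V_{\mathbf p_j}\Big(\sum_{i=1}^{m_j}|x_{j,i}-c_{j,i}|^{p_{j,i}}\Big)^{m_j/\tilde p_j},$$

where $V_{\mathbf p_j}$ is the volume of the generalized unit ball. Thus $\tau_j$ is the volume of the generalized ball about $\mathbf c_j$ whose boundary passes through $\mathbf x_j$. The map $\boldsymbol\tau:\mathbb R^m\to[0,\infty)^q$ is continuous, proper and onto, and it carries Lebesgue measure to Lebesgue measure.

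All $q$ transmetrics in Hovda's tuple vanish exactly when $\boldsymbol\tau(\mathbf x)=\boldsymbol\tau(\mathbf y)$. His associated distributions are the densities $f=f_1\circ\boldsymbol\tau$. A linear change of coordinates affects only constants and is omitted.

**Definition 3.1.** An adapted pseudometric transmetric of order $u$ is a continuous pseudometric $d$ of order $u$ on $\mathbb R^m$ such that $d(\mathbf x,\mathbf y)=0$ if and only if $\boldsymbol\tau(\mathbf x)=\boldsymbol\tau(\mathbf y)$.

Its balls form a base for a topology, so it is a transmetric in Hovda's sense.

**Theorem 3.1.** *The following holds for all block sizes, centers and exponents.*

1. *If $q\ge2$, an adapted pseudometric transmetric of order $u$ exists if and only if $u\ge q$.*
2. *If $q=1$, one exists for every $u\ge3$, and none exists for $u\le1$.*

*The examples are $d(\mathbf x,\mathbf y)=\rho(\Phi\boldsymbol\tau(\mathbf x),\Phi\boldsymbol\tau(\mathbf y))^{q/u}$ and $d(\mathbf x,\mathbf y)=D(\tau(\mathbf x),\tau(\mathbf y))^{1/u}$. Here $\Phi:[0,\infty)^q\to\mathbb H^q$ is a volume preserving homeomorphism that is a diffeomorphism between the interiors.*

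In particular, Hovda's single transmetric of order $m$ can be replaced by a pseudometric with the same order and level sets whenever $m\ge3$. By Theorem 2.3, the balls of such a replacement cannot all be single shells, as his balls are.

# 4. Discussion of Bias, Variance and Mean Integrated Squared Error

Let $K\ge0$ be bounded and nonincreasing, with $K=0$ beyond $1$ and $uV_t\int K(\epsilon)\epsilon^{u-1}d\epsilon=1$. Put $R(K)=uV_t\int K(\epsilon)^2\epsilon^{u-1}d\epsilon$.

**Theorem 4.1.** *Let $d$ be one of the examples in Theorem 3.1, and let the $X_i$ be independent with density $f$. For every $h>0$, the estimate (1) is a probability density and*

$$\int\operatorname{Var}\hat f_h=\frac{R(K)}{nh^u}-\frac1n\int(E\hat f_h)^2.$$

*Suppose also that $f=f_1\circ\boldsymbol\tau$ with $f_1\in C^2((0,\infty)^q)$, and that $\Omega$ is a compact set on which no $\tau_j$ vanishes. If $h^u\asymp n^{-q/(4+q)}$, then*

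$$E\int_\Omega(\hat f_h-f)^2=O\big(n^{-4/(4+q)}\big).$$

For $q=1$ this is the order $4/5$ of Hovda's Theorem 4.3, which also leaves out a region around the center. The rate itself is the classical one in $q$ dimensions; compare Liebscher (2005) for elliptical densities. The point is that it survives when the distance is both a pseudometric and a transmetric.

# 5. Proofs

### Proof of Theorem 2.1

The ratio $w/r=1+2(1-s/r)_+(1-t/r)_+$ lies in $[1,3]$ and is continuous and nondecreasing in $r$. So (2) defines a symmetric function with the stated bounds.

Suppose that $\rho(\mathbf a,\mathbf z)<r_1$ and $\rho(\mathbf z,\mathbf b)<r_2$. Let $s,z,t$ be the first coordinates of $\mathbf a,\mathbf z,\mathbf b$, and let $R=r_1+r_2$. For the triangle inequality it suffices to show that

$$\frac{(r_1-s)_+(r_1-z)_+}{r_1}+\frac{(r_2-z)_+(r_2-t)_+}{r_2}\le\frac{(R-s)_+(R-t)_+}{R}.$$

If $s\le r_1$ and $t\le r_2$, the left side is at most $R-s-t\le(R-s)(R-t)/R$. If $t>r_2$, the second term vanishes. The first is bounded using $(1-s/r_1)_+\le(1-s/R)_+$ and $r_1-z\le R-t$. The case $s>r_1$ is symmetric.

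If $s=a_1\ge r$, then $w=r$ and the ball is a cube. If $s<r$, its volume is

$$2(2r)^{q-2}\int_0^{s+r}w(r,s,t)\,dt=2(2r)^{q-2}\big(r(s+r)+r(r-s)\big)=(2r)^q.\qquad\square$$

### Proof of Theorem 2.2

We coil the half-line into a tight logarithmic spiral. At large scales it fills the plane, where there is no boundary, and at small scales it is a line. Steps 1 and 2 join these two regimes approximately. Steps 3 and 4 make the volumes exact with the help of two auxiliary coordinates. Step 5 removes these coordinates, and step 6 proves the triangle inequality.

The letter $C$ denotes absolute constants, and $C_M$ constants that depend on the large parameter $M$ below. The Lipschitz norm is the sum of the supremum norm and the Lipschitz constant.

**Step 1. A model on parallel lines.** Let $\mu(r,y)$ be the length of $[y-\frac12,y+\frac12]\cap[-r,r]$, and put

$$S_r=\{(x,y):|y|\le r+\tfrac12,\ |x|\le(r+\tfrac12)\mu(r,y)\}.$$

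Its area is $A(r)=2r(2r+1)$. For every $y$, its horizontal sections at the heights $y+\mathbb Z$ have total length $A(r)$. For $r\ge\frac12$ it is the convex hull of $(0,\pm(r+\frac12))$ and $(\pm(r+\frac12),\pm(r-\frac12))$.

Let $\chi(r)$ rise linearly from $0$ to $1$ on $[M,2M]$. Let $\lambda(r)$ rise from $0$ to $1$ on $[2M,M^2]$, linearly in $\log r$. Both are constant outside these intervals. With $\mathbb D$ the closed unit disc, form the Minkowski sum

$$B_r=(1-\lambda(r))S_r+\lambda(r)\,r\,\mathbb D.$$

For $r\ge\frac12$, the support function of $S_r$ in any unit direction has $r$-derivative in $[1/\sqrt2,\sqrt2]$. Also $r\lambda'(r)\le C/\log M$. Hence, for large $M$,

$$B_r+\tfrac12(r'-r)\mathbb D\subset B_{r'}\subset B_r+2(r'-r)\mathbb D\qquad(\tfrac12\le r\le r').\tag{4}$$

For $z=(x,j,\theta)\in\mathbb R\times\mathbb Z\times[-1,1]$, let $r(z)$ be the least $r$ with $(x,j+\chi(r)\theta)\in B_r$. Membership persists for larger $r$, by (4) and $\chi'\le1/M$. Let $G(z)$ be the area of $B_{r(z)}$. Then $G(-z)=G(z)$. Put $g^*=\pi M^4$.

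**Lemma 5.1.** *Fix $\gamma>0$. For large $M$ the following hold.*

*(a) For each $\vartheta\in[0,1]$, the set of $(x,j,\vartheta')\in\mathbb R\times\mathbb Z\times[0,1]$ with $G(x,j,\vartheta'-\vartheta)<g$ has measure $g$.*

*(b) Where $G<2$, we have $j=0$ and $G=2|x|$. Where $G>g^*$, we have $G=\pi(x^2+(j+\theta)^2)$.*

*(c) The local Lipschitz constant of $G$ is at most $C(1+G)^{1/2}$ in $x$, and at most $CM^{-1/3}(1+G)^{2/3}$ in $\theta$. For $j=0$ and $x>0$, $G$ increases in $x$ with slope at least $1/C$.*

*(d) If $\gamma/2\le G(z_1)\le G(z_2)$ and $z_1+z_2$ is in the domain of $G$, then*

$$G(z_1+z_2)^{1/3}\le0.9\,G(z_1)^{1/3}+G(z_2)^{1/3}.$$

*Proof.* For $r\le2M$, part (a) follows from the property of the sections of $S_r$. For $r\ge2M$ it holds because $j+\vartheta'-\vartheta$ is distributed as Lebesgue measure. Part (b) is immediate.

By (4), $\sqrt{\max(G,2)}$ is $C$-Lipschitz in $z$. Moreover, $G$ does not depend on $\theta$ where $G<M^2$. With (b), this gives the upper bounds in (c). The lower bound is explicit for $r\le M$. For $r\ge M$ it follows from (4), because the boundary of $B_r$ crosses the horizontal lines with $|y|\le1$ at angles bounded away from zero.

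For (d), write $z_3=z_1+z_2$, $r_i=r(z_i)$ and $g_i=G(z_i)$. Suppose first that $r_2\le M/3$. We claim that

$$r_3\le r_2+\Delta,\qquad\Delta=(r_1+\tfrac12)\min(2r_1,1).$$

If $r_1<\frac12$, then $j_1=0$ and $|x_1|\le\Delta$, while $(r+\frac12)\mu(r,j_2)$ has slope at least $1$ for $r\ge r_2$. If $r_1\ge\frac12$, put $R=r_2+\Delta$. Then $R+\frac12=(r_1+\frac12)+(r_2+\frac12)$ and $\mu(R,j_1+j_2)\ge\max_i\mu(r_i,j_i)$. The claim follows in both cases.

The ratio $A(r_1+\Delta)/A(r_1)$ equals $2(r_1+1)(2r_1+1)$ in the first case and $4+1/r_1$ in the second, so it is at most $6$. Since $A^{1/3}$ is concave,

$$g_3^{1/3}-g_2^{1/3}\le A(r_1+\Delta)^{1/3}-A(r_1)^{1/3}\le(6^{1/3}-1)g_1^{1/3}\le0.9\,g_1^{1/3}.$$

Now let $r_2>M/3$. We may assume $g_3\ge g_2$. The Lipschitz bound gives $\sqrt{g_3}\le\sqrt{g_2}+C(1+\sqrt{g_1})$, and therefore

$$g_3^{1/3}-g_2^{1/3}\le Cg_2^{-1/6}(1+\sqrt{g_1}).$$

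This proves (d) for large $M$ when $g_1/g_2$ is below a small absolute constant.

Otherwise the three radii are comparable. As $M\to\infty$, the three bodies $B_{r_i}/r_i$ are then uniformly close to the single convex body $(1-\lambda(r_2))[-1,1]^2+\lambda(r_2)\mathbb D$. The triangle inequality for its norm gives $\sqrt{g_3}\le(1+o(1))(\sqrt{g_1}+\sqrt{g_2})$. Hence $g_3^{1/3}-g_2^{1/3}\le(\frac23+o(1))g_1^{1/3}$. $\square$

**Step 2. The spiral.** Let $N$ be large. From now on, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. Put $\delta=1/(4\pi N^2)$ and $k_0=1/(N(e^{1/N}-1))$. For $a=(s,\vartheta)\in(0,\infty)\times[0,1]$, let

$$\Gamma(a)=\sqrt{s(k_0+\vartheta/N)/\pi}\;e^{2\pi iN\log s}\in\mathbb C.$$

Successive turns of this strip tile $\mathbb C\setminus\{0\}$, and the Jacobian has absolute value one. So $\Gamma$ carries $ds\,d\vartheta$ to area.

Give a pair $a=(s,\vartheta)$, $b=(t,\vartheta')$ the coordinates $(x,j,\theta)$ defined by

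$$\log(t/s)=j/N+\delta x,\qquad\theta=\vartheta'-\vartheta,$$

where $j$ is the integer nearest to $N\log(t/s)$. We write $G$ for the value of the model at these coordinates. A *window* is a set of pairs on which $|x|+|j|$ is bounded independently of $N$. On a window, $t/s\to1$.

Define

$$G^{\rm flat}=\frac{2|s-t|}{\delta\sqrt{st}},\qquad G^{\rm pl}=\frac{\pi|\Gamma(a)-\Gamma(b)|^2}{\delta\sqrt{st}}.$$

With $k=k_0+\vartheta/N$ and $k'=k_0+\vartheta'/N$,

$$G^{\rm pl}=\frac{4\sqrt{kk'}}{\delta}\Big[\sinh^2\Big(\frac14\log\frac{tk'}{sk}\Big)+\sin^2(\pi N\delta x)\Big].$$

Thus $G^{\rm pl}\to\pi(x^2+(j+\theta)^2)$ in Lipschitz norm on windows. Likewise $G^{\rm flat}\to2|x|$ for $j=0$. The formula also shows that, for fixed $L$, the pairs with $|\Gamma(a)-\Gamma(b)|^2\le L\delta\max(s,t)$ lie in a window.

Using smooth cutoff functions of $G$, form a convex combination $G_N$ that equals

- $G^{\rm flat}$ where $G\le1.8$,
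- $G$ where $1.9\le G\le g^*$,
- $G^{\rm pl}$ where $G\ge g^*+1$.

It is symmetric and continuous. By Lemma 5.1(b), $G_N-G\to0$ in Lipschitz norm on windows.

Now attach a phase $\omega\in\mathbb R/\mathbb Z$ to each point. Let $\mathcal X=(0,\infty)\times[0,1]\times\mathbb R/\mathbb Z$, with product measure. For a pair, write $U=\omega'-\omega\in[-\frac12,\frac12]$.

**Lemma 5.2.** *Given $M$ and $\zeta>0$, for all large $N$ there is a continuous symmetric function*

$$\tilde D=\delta\sqrt{st}\,\tilde G(x,j,\vartheta,\vartheta',U)$$

*on $\mathcal X\times\mathcal X$ with the following properties.*

*(a) Every ball $\{\tilde D<v\}$ has measure $v$.*

*(b) $\tilde D=2|s-t|$ where $G\le\frac12$, and $\tilde D=\pi|\Gamma(a)-\Gamma(b)|^2$ where $G\ge g^*+9$.*

*(c) On any given window, for large $N$, we have $|\tilde G-G|\le\zeta$. The local Lipschitz constant of $\tilde G$ there is at most $C(1+G)^{1/2}$ in $x$, and at most $CM^{-1/3}(1+G)^{2/3}+\zeta$ in each of $\vartheta,\vartheta',U$.*

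Steps 3 and 4 prove this lemma.

**Step 3. Making the volume error small in Lipschitz norm.** Fix smooth functions $\alpha,\phi$ with values in $[0,1]$ such that

- $\alpha=1$ on $[1.5,g^*+3]$, and $\alpha=0$ outside $[1.3,g^*+4]$;
- $\phi=1$ on $[0.9,g^*+7]$, and $\phi=0$ outside $[0.8,g^*+8]$.

Let $\beta(U)=\sin4\pi U$ for $U\ge0$, and $\beta(U)=0$ for $U\le0$. Take $\varepsilon>0$ small in terms of $M$ and $\zeta$. Define increasing diffeomorphisms $\Psi_U$ and $T_{v,U}$ through their inverses,

$$\Psi_U^{-1}(g)=g-\varepsilon\alpha(g)(|U|-\tfrac14),\qquad T_{v,U}^{-1}(s)=s+\varepsilon\delta s\,\phi\Big(\frac v{\delta s}\Big)\beta(U).$$

Averaged over $U\in[0,\frac12]$, both inverses are the identity.

For a pair in $\mathcal X$, put $\hat s=T_{v,U}(s)$, $\hat t=T_{v,-U}(t)$ and

$$Q(v)=\delta\sqrt{\hat s\hat t}\;\Psi_U\big(G_N((\hat s,\vartheta),(\hat t,\vartheta'))\big).$$

The displacement changes $\delta^{-1}\log(t/s)$ by at most $2\varepsilon$. If $G\le g^*+10$, then $Q$ has Lipschitz constant at most $C_M\varepsilon<\frac12$. If $G\ge g^*+9$, then $Q$ exceeds $(g^*+8.5)\delta\max(s,t)$, and it is constant for $v$ above this number. In both cases $Q$ has a unique fixed point $D'$, and

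$$D'<v\iff Q(v)<v.$$

The function $D'$ is symmetric, continuous and homogeneous of degree one in $(s,t)$. It satisfies Lemma 5.2(b). By the contraction property and Lemma 5.1(c), it also satisfies Lemma 5.2(c), with $C_M\varepsilon\le\zeta/2$ in place of $\zeta$.

By homogeneity, the volume error has the form

$$E(a,v):=v-\big|\{(b,U):D'<v\}\big|=\delta s\,e(\vartheta,g),\qquad g=\frac v{\delta s}.$$

We claim that

$$e=0\ \text{ unless }1.2\le g\le g^*+5,\qquad\text{and}\qquad e\to0\ \text{ in Lipschitz norm}.\tag{5}$$

Outside this range of $g$, the condition $Q(v)<v$ is either $2|\hat s-\hat t|<v$ or $\pi|\Gamma(\hat s,\vartheta)-\Gamma(\hat t,\vartheta')|^2<v$. For fixed $\hat s$, each describes a set of $(\hat t,\vartheta')$ of measure $v$. When $U\ge0$ we have $\hat t=t$. When $U\le0$ we have $\hat s=s$, and the Jacobian $dt/d\hat t$ has mean one over $U$. Hence $E=0$.

Next take $s=1$ and $1.1\le g\le g^*+6$, so that $\phi=1$ throughout the relevant window. Use the variables $(x,j,\vartheta',U)$, where $x,j$ are now the coordinates of the displaced pair. The ball has measure $\delta\int J_N\mathbf 1\{F_N<g\}$, where $J_N\to1$ and $F_N\to F:=\Psi_U(G)$ in Lipschitz norm. By Lemma 5.1(a),

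$$\int\mathbf 1\{F<g\}=\int_{-1/2}^{1/2}\Psi_U^{-1}(g)\,dU=g.$$

It follows that $e\to0$ uniformly.

To compare derivatives, integrate first over one variable $y$, chosen as follows.

1. For $g\le1.7$, take $y=x$ on each half-axis. Near the level set, $G=2|x|$.
2. For $1.6\le g\le g^*+2$, take $y=U$ on each half of its range. Near the level set, $F=G+\varepsilon(|U|-\frac14)$.
3. For $g\ge g^*+1$, take $y=x$ on $x>1$ and on $x<-1$, and take $y=\vartheta'$ on $|x|\le1$. Near the level set, $G=\pi(x^2+(j+\theta)^2)$.

In each case $y$ runs over a fixed interval. Near the level set, $\partial F/\partial y$ is Lipschitz and bounded away from zero. The root $y(\vartheta,g)$ of $F=g$ therefore has a Lipschitz $g$-derivative. The root $y_N$ of $F_N=g$ solves

$$y_N=y\big(\vartheta,\,g-(F_N-F)(y_N)\big),$$

so it converges to $y(\vartheta,g)$ in Lipschitz norm.

Consequently the two inner integrals have bounded derivatives in $\vartheta$ and $g$. These differ by $o(1)$ unless $F$ is within $o(1)$ of $g$ at an end of the interval. The outer variables for which this happens have measure $o(1)$, uniformly in $\vartheta$ and $g$. This follows from Lemma 5.1(a) in case 2 and from the explicit formula in case 3, and it does not happen in case 1. This proves (5).

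**Step 4. Removing the error.** We use a standard device from fractional matching: alternating weights along an odd cycle change the degree of only one vertex.

Let $I=[0,\frac1{16}]$. Consider pairs with $j=0$, $x>0$ and $1\le G\le g^*+6$. For $U\in I$, the function $D'/(\delta\sqrt{st})$ is $\Psi_U(G_N)$ evaluated at $x+\varepsilon\sin4\pi U+o(1)$, times a factor $1+o(1)$. Both errors tend to zero in Lipschitz norm. By Lemma 5.1(c), it increases in $U$ with slope between $\varepsilon/C_M$ and $C_M\varepsilon$.

For $g\in[1.1,g^*+6]$, define the Lipschitz function $\ell(g)>0$ by

$$\Psi_{1/32}\big(G(\ell(g)+\varepsilon\sin(\pi/8),0,0)\big)=g.$$

There is an $\eta>0$, independent of $N$, with the following property for large $N$. Suppose that $1.2\le g\le g^*+5$, $j=0$, $|x-\ell(g)|\le\eta$, $|\theta|\le\eta$ and $|v/(\delta s)-g|\le\eta$. Then $D'$ takes the value $v$ at a phase $U$ in the middle half of $I$.

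Choose an integer $L$ with $\max\ell/(2L+1)\le\eta/2$. Let $n_0=0,n_1,\dots,n_{2L+1}=0$ be the walk with $L+1$ steps of $2L/(2L+1)$ followed by $L$ steps of $-(2L+2)/(2L+1)$.

Fix $v$ and a point $a=(s,\vartheta)$ with $g=v/(\delta s)$ in the range of (5). For $1\le i\le2L$, let $p_i(a,\cdot)$ be the density of a random point $(s_i,\vartheta_i)$ with independent coordinates, chosen as follows.

- The variable $\delta^{-1}\log(s_i/s)-n_i\ell(g)$ has a fixed smooth density supported in $[-\eta/4,\eta/4]$ and positive at zero.
- The variable $\vartheta_i-\vartheta$ has the same density, conditioned on $\vartheta_i\in[0,1]$.

Set

$$W^0_v(b,b')=\tfrac12E(b,v)\,(p_1+p_{2L})(b,b')+\tfrac12\sum_{i=1}^{2L-1}(-1)^i\int E(a,v)\,p_i(a,b)\,p_{i+1}(a,b')\,da,$$

and $W_v(b,b')=W_v^0(b,b')+W_v^0(b',b)$. On integrating over $b'$, each term $\int E(a,v)p_i(a,b)\,da$ appears twice, with opposite signs. Hence

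$$\int W_v(b,b')\,db'=E(b,v).\tag{6}$$

The factors $\delta s$ in $E$, in $da$ and in the densities cancel up to ratios tending to one. Thus $W$ depends only on $(x,\vartheta,\vartheta',v/(\delta\sqrt{st}))$. Its Lipschitz norm in these variables is at most that of $e$ times a constant independent of $N$, so it is $o(1)$. By the choice of $\eta$ and $L$, if $s<t$ and $W_v(a,b)\ne0$, then $D'$ takes the value $v$ in the middle half of $I$.

For $s<t$ and $U\in I$, define

$$\tilde D(a,b,U)=D'(a,b,\tilde U),\qquad\text{where}\quad\tilde U+W_{D'(a,b,\tilde U)}(a,b)=U.$$

The map $U\mapsto\tilde U$ is an increasing homeomorphism of $I$, equal to the identity near the endpoints. Also $\tilde U-U\to0$ in Lipschitz norm in all the variables. Put $\tilde D=D'$ for the other phases and for $s=t$, and extend to $s>t$ by symmetry.

By construction,

$$|\{U:\tilde D<v\}|=|\{U:D'<v\}|+W_v(a,b).$$

With (6), this gives Lemma 5.2(a). Parts (b) and (c) are inherited from $D'$, since only pairs with $1\le G\le g^*+6$ have changed. $\square$

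**Step 5. Returning to the half-line.** We use Peano's curve $(\xi,\vartheta,\omega):[0,1]\to[0,1]^3$ (Peano, 1890; Milne, 1980). It runs from $(0,0,0)$ to $(1,1,1)$, preserves measure, and is Hölder continuous with exponent $\frac13$. On each of $27$ equal subintervals it fills one subcube by a scaled copy of itself, with some coordinates reflected.

We need to join its first coordinate $\xi$ to the identity. Let $\xi^{(k)}$ be the linear interpolant of $\xi$ at the multiples of $27^{-k}$. It preserves measure, and $\xi^{(k+1)}$ arises from it by replacing each linear piece with an affine copy of $\xi^{(1)}$.

For $0\le\nu\le1$, use instead affine copies of the map equal to $\nu\xi^{(1)}(y/\nu)$ for $y<\nu$ and to $y$ otherwise. This is Alexander's trick. It joins $\xi^{(k)}$ to $\xi^{(k+1)}$ through measure preserving maps, at speed at most $10\cdot3^{-k}$ in the supremum norm. These maps are $9^{k+1}$-Lipschitz and within $3^{-k}$ of $\xi$, so they are uniformly $\frac13$-Hölder. Concatenating gives a path of length at most $15$ from the identity to $\xi$. All maps on it fix $0$ and $1$.

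Let $\kappa>0$ be small, and put $\sigma=1+\kappa\delta$. On each cell $[\sigma^k,\sigma^{k+1}]$, $k\in\mathbb Z$, place a copy of Peano's curve whose first coordinate maps the cell onto itself. Reflect the other two coordinates when $k$ is odd. This gives a continuous measure preserving map

$$\Pi=(\xi,\vartheta,\omega):(0,\infty)\to\mathcal X.$$

On the $k$th cell, let $\xi_v$ be the identity for $v\le\delta\sigma^k/5$, and $\xi$ for $v\ge\delta\sigma^k/4$. In between, let it follow the path above at constant speed. Each $\xi_v$ preserves measure, $|\xi_v(s)-s|\le\kappa\delta s$, and $v\mapsto\xi_v(s)$ is $C\kappa$-Lipschitz. If $2|s-s'|=g\delta s'$ with $g\le1$, then

$$\frac{|\xi_v(s)-\xi_v(s')|}{\delta s'}\le C(g+\kappa^{2/3}g^{1/3}),\qquad|\vartheta(s)-\vartheta(s')|+|\omega(s)-\omega(s')|\le C(g/\kappa)^{1/3}.\tag{7}$$

If $2|s-t|\ge0.3\,\delta\sqrt{st}$, define $D(s,t)=\tilde D(\Pi s,\Pi t)$. If $2|s-t|\le0.4\,\delta\sqrt{st}$, let $D(s,t)$ be the fixed point of the contraction

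$$v\mapsto2|\xi_v(s)-\xi_v(t)|.$$

On the overlap both definitions give $2|\xi(s)-\xi(t)|$. Finally, put $P(s)=\Gamma(\xi(s),\vartheta(s))$, $P(0)=0$, and $D(0,t)=D(t,0)=\pi|P(t)|^2$.

The function $D$ is symmetric and continuous. At the boundary, continuity follows from Lemma 5.2(b) and $D\le C\max(s,t)$.

For $s>0$ and $v\ge0.3\,\delta s$, the set in (3) is the preimage under $\Pi$ of a ball of $\tilde D$. For smaller $v$ it is $\{t:2|\xi_v(s)-\xi_v(t)|<v\}$. For $s=0$ it is the preimage under $P$ of a disc of area $v$. In every case its measure is $v$.

For $v\le\delta s/6$ the set is the interval of length $v$ centered at $s$. This gives $\eta_0=\delta/6$. Since also $D(0,t)\asymp t$, the function $D$ vanishes only on the diagonal, and its small balls define the usual topology.

**Step 6. The triangle inequality.** By continuity it suffices to treat $s,s',t>0$. Let $g_1,g_2,g_3$ be $D(s,s')$, $D(s',t)$ and $D(s,t)$, each divided by $\delta s'$. We may assume $g_1\le g_2<g_3$, and we must show that

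$$g_3^{1/3}\le g_1^{1/3}+g_2^{1/3}.\tag{8}$$

The constants are chosen in the order $\gamma,\kappa,M,\zeta,\Lambda,N$. The numbers $\gamma,\kappa,\zeta$ are small, and the others are large.

*Case 1: $g_2\le1/20$.* All three values of $D$ are twice the ordinary distances, and (8) holds.

*Case 2: $1/20\le g_2\le\Lambda$ and $g_1\le\gamma$.* All pairs lie in a window, and $2|s-s'|=g_1\delta s'$. One of the two definitions of $D$ covers both $(s,t)$ and $(s',t)$. Apply (7), together with the contraction property or Lemma 5.2(c). This gives

$$g_3-g_2\le Cg_2^{2/3}g_1^{1/3}\Big(\gamma^{2/3}+\kappa^{2/3}+(M^{-1/3}+\zeta)\kappa^{-1/3}+o(1)\Big).$$

With our order of choices the right side is at most $3g_2^{2/3}g_1^{1/3}$, which implies (8).

*Case 3: $\gamma\le g_1\le g_2\le\Lambda$.* Again all pairs lie in a window, so the coordinates of $(\Pi s,\Pi t)$ are the sums of those of the other two pairs. Each $g_i$ is within $C\kappa+2\zeta$ of the corresponding value of $G$. By Lemma 5.1(d), these values satisfy (8) with margin at least $0.1(\gamma/2)^{1/3}$. The margin exceeds $3(C\kappa+2\zeta)^{1/3}$, so (8) holds.

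*Case 4: $g_2\ge\Lambda$.* Call a pair near if its image under $\Pi$ has $G<g^*+9$. A near pair $(s,t)$ has $D(s,t)\le(g^*+10)\delta\min(s,t)$. Every other pair has $D(s,t)=\pi|P(s)-P(t)|^2$.

Take $\Lambda\ge4(g^*+10)$, so that $(s',t)$ is not near. Moreover $D(s',t)\ge(g^*+10)\delta t$. This follows from the choice of $\Lambda$ if $t\le4s'$, and from $D(s',t)\ge t/5$ otherwise. Since $g_3>g_2$, the pair $(s,t)$ is not near either. Therefore

$$\sqrt{g_3}\le\sqrt{g_2}+\Delta,\qquad\Delta=\sqrt{\pi/(\delta s')}\;|P(s)-P(s')|,$$

and $g_3^{1/3}\le g_2^{1/3}+\frac23g_2^{-1/6}\Delta$.

If $(s,s')$ is not near, then $\Delta=\sqrt{g_1}$ and (8) follows. If it is near, then $\Delta\le C'g_1^{1/3}$, where $C'$ depends only on $\kappa$ and $M$. This follows from (7) when $g_1\le1/6$, and from the boundedness of $\Delta$ on near pairs otherwise. Taking also $\Lambda\ge C'^6$ gives (8). $\square$

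### Proof of Theorem 2.3

Call the metric $d$. By compactness, it induces the usual topology on $[0,1]^q$. An $\epsilon$-separated subset of this cube, with $\epsilon\le1$, gives disjoint balls of radius $\epsilon/2$ inside one fixed ball. It therefore has $O(\epsilon^{-u})$ points, and the cube has Hausdorff dimension at most $u$. The Hausdorff dimension of a separable metric space is at least its topological dimension (Szpilrajn, 1937). Hence $u\ge q$.

Suppose that $q=u=1$, and scale $d$ so that balls of radius $r$ have length $2r$. Let $s<t$ and $r=d(s,t)/(2k)$. By continuity, $[s,t]$ contains points at distances $0,2r,\dots,2kr$ from $s$. The balls of radius $r$ about them are disjoint, so the $r$-neighborhood of $[s,t]$ has measure at least $d(s,t)$. These neighborhoods have finite measure and decrease to $[s,t]$ as $k\to\infty$. Thus $d(s,t)\le t-s$.

For $r<s$, the open set $\mathbb B_d(s,r)$ now contains $(s-r,s+r)$ and has length $2r$, so it cannot contain $0$. Hence $d(0,s)\ge s$ for all $s$. Then $\mathbb B_d(0,r)$ has length at most $r$, a contradiction.

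Finally let $q=1$ and suppose that all balls are intervals. Choose $r$ so that balls of radius $r$ have length one. Then $\mathbb B_d(0,r)=[0,1)$. For $s<1$, symmetry gives $0\in\mathbb B_d(s,r)$, so this ball is also $[0,1)$. Thus $d(s,1)\ge r$ for all $s<1$, which contradicts continuity at $(1,1)$. $\square$

### Proof of Theorem 3.1

An adapted pseudometric descends to a metric on $[0,\infty)^q$. This metric is continuous because $\boldsymbol\tau$ is proper and onto. It has the same order because $\boldsymbol\tau$ preserves measure. Theorem 2.3 gives the lower bounds.

In polar coordinates, $(\varrho,\varphi)\mapsto(\varrho/\sqrt2,2\varphi)$ is an area preserving homeomorphism from a quadrant to a half-plane. It is a diffeomorphism between the interiors. Applying it $q-1$ times, each time to two half-line coordinates, gives $\Phi$. A power of a metric with exponent at most one is a metric. Theorems 2.1 and 2.2 therefore give the stated examples. $\square$

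### Proof of Theorem 4.1

By symmetry and Definition 1.1, for every $\mathbf y$,

$$\int K(d(\mathbf x,\mathbf y)/h)\,d\mathbf x=h^u,\qquad\int K(d(\mathbf x,\mathbf y)/h)^2\,d\mathbf x=h^uR(K).$$

The first identity shows that $\hat f_h$ integrates to one. The second, with Fubini's theorem, gives the integrated variance.

Use the coordinates $\Phi\boldsymbol\tau$ if $q\ge2$, and $\tau$ if $q=1$. For $\mathbf x\in\Omega$ and small $h$, all balls of radius at most $h$ are ordinary centered cubes, by Theorems 2.1 and 2.2. So $E\hat f_h(\mathbf x)$ is the average of a $C^2$ function against an even probability density with support of diameter $O(h^{u/q})$. Taylor's formula gives a bias of $O(h^{2u/q})$, uniformly on $\Omega$. The error on $\Omega$ is thus $O(h^{4u/q}+n^{-1}h^{-u})$, which gives the stated order. $\square$

# 6. Conclusion

For Hovda's level sets, exact invariance of ball volumes is compatible with symmetry and the triangle inequality. The estimator is then a probability density, and for $C^2$ profiles it has convergence order $4/(4+q)$ on compact sets away from the centers. With $q\ge2$ blocks, the least order of the pseudometric is exactly $q$, and an explicit formula attains it.

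With one block, the least integer order is two or three, and we have not decided which. Our construction uses a curve that fills a cube, so it does not go below three. It is an existence result, and its constants have not been tuned for computation.
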